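# How Much Rank Can We HOPE For? Sharp Laws for the Singular Values of Hankel-Parameterized State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOPE scheme parameterizes a linear, time-invariant (LTI) layer of a state-space model by $n$ Markov parameters, with the aim of keeping its Hankel rank high. We determine how high that rank is. For i.i.d. parameters with mean zero and variance one, the fraction of Hankel singular values below $\sqrt n\,e^{-t}$ is $(1+o(1))/(2t)$ in probability whenever $1\ll t\ll n$. The cause is the zeros of the transfer function, which we connect to the singular values by a deterministic Jensen inequality. For complex Gaussian parameters, the entire spectrum agrees, up to factors polynomial in $n$, with the order statistics of explicit independent variables. Under a third moment assumption, the $\epsilon$-rank at a fixed $\epsilon$ is $n^{1-\epsilon^2+o(1)}$, so it is not proportional to $n$. Finally, we drop independence. Among all laws within a fixed relative entropy $K>0$ per real parameter of the Gaussian, the largest expected fraction below $\sqrt n\,e^{-t}$ is $(1+o(1))\sqrt{2K/t}$ for $1\ll t\le n$. This limits how fast gradient descent from a Gaussian initialization, on any loss with bounded Hessian, can destroy rank.

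## 1 Introduction

State-space models (SSMs) [8] process a sequence through layers of LTI systems. The Hankel singular values of such a system measure how many of its states matter, because states with small singular values can be removed with little error [7]. Yu, Mahoney, and Erichson [18] found that these values predict the performance of an SSM. They proposed the HOPE parameterization, which trains the entries of the matrix
$$
\mathbf H_n=\big(h_{i+j}\,\mathbb 1_{\{i+j<n\}}\big)_{0\le i,j<n}. \tag{1}
$$
Their case for its expressiveness has two parts: a random $\mathbf H_n$ has a high numerical rank, and training preserves this rank because low-rank systems are rare.

For the first part, [18, Theorem 3] shows that $\Omega(n)$ singular values exceed $\epsilon\sigma_1/\sqrt{\log n}$. This says nothing about the remaining singular values, and the authors point to the removal of the logarithm as a difficult question about the spectral measure. The second part is supported in [18] by experiments.

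In this paper, we give sharp quantitative versions of both parts. For i.i.d. parameters with mean zero and variance one, the rank at relative threshold $\epsilon$ behaves as follows. The first two rows hold in probability, and the third holds in distribution.

| Threshold | Behavior | Further condition |
|---|---|---|
| $\epsilon\in(0,1)$ fixed | $\operatorname{rank}_\epsilon=n^{1-\epsilon^2+o(1)}$ | finite third moment |
| $\log\log n\ll\log(1/\epsilon)\ll n$ | $n-\operatorname{rank}_\epsilon\sim n/(2\log(1/\epsilon))$ | none |
| $\epsilon=r^n$, $r\in(0,1)$ | $n-\operatorname{rank}_\epsilon$ tends to the number of zeros of a random power series in the disk of radius $r$ | $r$ outside a countable set |

**Related Work.** Bryc, Dembo, and Jiang [3] proved that random Hankel matrices have a limiting spectral distribution. Basu, Bose, Ganguly, and Hazra [1] did so for the triangular matrix (1) and showed that the limit has unbounded support. Sen and Virág [16] found the top eigenvalue of a random symmetric Toeplitz matrix. Our treatment of the large singular values follows their idea of localizing in frequency.

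The small singular values are our main subject. For a fixed Toeplitz symbol, it is classical that a nonzero winding number produces finitely many singular values tending to zero, exponentially fast in the banded case [2, 14]. Manrique [10] studies the condition number of random banded Toeplitz matrices. Here, the bandwidth equals the dimension and the number of small singular values can be proportional to $n$. For triangular matrices whose entries are *all independent*, exponential ill-conditioning is due to Viswanath and Trefethen [17], and Dykema and Haagerup [6] found an explicit limit law that also has a logarithmic singularity. No such formula is known for (1). We use the theorem of Peres and Virág [13] on the zeros of Gaussian power series. Our Lemma 2 is an elementary relative of the log-integrability theorem of [11], and Lemma 3 is a limit theorem of Salem–Zygmund type [15].

**Contributions.**

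1. We prove a two-sided Jensen inequality for the Hankel singular values of every HOPE system (Theorem 1). It gives the universal law $1/(2t)$ and identifies the singularity at the origin of the limit law of [1] (Theorem 2).
2. We describe the whole spectrum up to polynomial factors for complex Gaussian parameters (Theorem 3). We also find the exact growth exponent of the $\epsilon$-rank, which shows that the logarithm in [18, Theorem 3] cannot be dropped (Theorem 4).
3. We find the asymptotically sharp trade-off between rank and the relative entropy of the parameter distribution (Theorem 5). We deduce a rank guarantee for gradient descent on losses with bounded Hessian (Corollary 2).

## 2 Preliminaries

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\mathbf H_n$. As in [18], set $\operatorname{rank}_\epsilon=\#\{j:\sigma_j>\epsilon\sigma_1\}$. We measure the missing rank by
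$$
\Delta_n(t)=\frac1n\#\{j:\sigma_j\le\sqrt n\,e^{-t}\}.
$$
We will also use the truncated log-determinants
$$
\Phi(x)=\frac1n\sum_{j=1}^n\log\max(\sigma_j,x),\qquad \Lambda(t)=\Phi(\sqrt n\,e^{-t})-\log\sqrt n .
$$
They are related to $\Delta_n$ by
$$
\Lambda(t)-\Lambda(t')=\int_t^{t'}\Delta_n(s)\,ds. \tag{2}
$$

For a power series $f(z)=\sum a_jz^j$, let $\mathbf T(f)=(a_{i-j})_{0\le i,j<n}$ be its lower triangular Toeplitz matrix, and let $f_r(z)=f(rz)$. The matrix $\mathbf T(f)$ represents multiplication by $f$ modulo $z^n$. Hence,
$$
\mathbf T(fg)=\mathbf T(f)\mathbf T(g),\qquad \det\mathbf T(f)=f(0)^n,\qquad \|\mathbf T(f)\|\le\sup_{|z|<1}|f(z)|. \tag{3}
$$
Reversing the rows of $\mathbf H_n$ gives $\mathbf T(f)$ whenever $a_j=h_{n-1-j}$ for $j<n$. We call any such $f$ a *symbol* of the system. The symbol of degree less than $n$ is $z^n\overline G(z)$, where $\overline G(z)=\sum h_jz^{-j-1}$ is the transfer function.

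We write $\int_{\mathbb T}$ for the average over the unit circle and $\log_+=\max(\log,0)$. The parameters are called *standardized i.i.d.* if they are independent copies of a fixed real or complex variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$.

## 3 The Missing Determinant: Hankel Singular Values and Zeros

We start from a puzzle. Take independent random signs as Markov parameters. Then $|\det\mathbf H_n|=1$, so the singular values have geometric mean one. On the other hand, a positive fraction of them have order $\sqrt n$.

> *Which singular values make up for the large ones, and how small are they?*

Jensen's formula expresses $\int_{\mathbb T}\log|f_r|$ through the zeros of $f$ in the disk of radius $r$. Our first result shows that the same integral describes the singular values below the scale $r^n$.

**Theorem 1.** *Let $f\not\equiv0$ be a symbol of $\mathbf H_n$ that is analytic near the closed unit disk. For all $0<r\le1$ and $\lambda>0$,*
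$$
\int_{\mathbb T}\log|f_r|-\int_{\mathbb T}\log_+\frac{|f|}{\lambda}\;\le\;\Phi(\lambda r^n)\;\le\;\int_{\mathbb T}\log\max(|f_r|,\lambda).
$$

The proof is in Appendix A. No separation of the zeros is assumed, and there is no error term depending on $n$. We may therefore let $r$ approach one with $n$, which is how we reach a number of singular values proportional to $n$.

### 3.1 The Small Singular Values Follow a Universal Law

**Theorem 2.** *Let the Markov parameters be standardized i.i.d., and let $n\to\infty$.*

*(a) If $t\to\infty$ and $t/n\to0$, then, in probability,*
$$
2t\,\Delta_n(t)\to1\qquad\text{and}\qquad\Lambda(t)+\tfrac12\log(2t)\to-\gamma/2,
$$
*where $\gamma$ is Euler's constant.*

*(b) If $\log\log n\ll\log(1/\epsilon)\ll n$, then $n-\operatorname{rank}_\epsilon=(1+o(1))\,n/(2\log(1/\epsilon))$ in probability.*

*(c) For all but countably many $r\in(0,1)$, the number $n-\operatorname{rank}_{r^n}$ converges in distribution to the number of zeros of $\sum_{j\ge0}\xi_jz^j$ in $\{|z|<r\}$. Here the $\xi_j$ are independent copies of $\xi$.*

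*(d) For real parameters, let $\mu$ be the limiting spectral distribution of $\mathbf H_n/\sqrt n$, which exists by [1]. Then*
$$
\mu([-x,x])\sim\frac1{2\log(1/x)}\qquad\text{as }x\downarrow0 .
$$

We prove this in Appendix B. Inverting (a), the $k$th smallest singular value is
$$
\sqrt n\,\exp\!\Big(-(1+o(1))\frac n{2k}\Big),\qquad 1\ll k\ll n .
$$
This resolves the puzzle. The exponents $n/(2k)$ form a harmonic series, so every dyadic range of $k$ takes an equal share of the missing factor $n^{n/2}$.

Part (d) shows that $\mu$ has no atom at zero. Thus all but an arbitrarily small fraction of the singular values have order $\sqrt n$, which strengthens the $\Omega(n)$ bound of [18]. The remaining fraction shrinks very slowly: doubling the number of digits of precision only halves it.

### 3.2 The Gaussian Spectrum Is Described by Independent Variables

For complex Gaussian parameters, we can pair each singular value with a zero.

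**Theorem 3.** *Let the Markov parameters be i.i.d. standard complex Gaussians, and let $n\ge3$. They can be coupled with independent uniform variables $U_1,U_2,\dots$ on $[0,1]$ so that the following holds with probability at least $1-C/n$, where $C$ is universal. If $V_1\le V_2\le\cdots$ is the increasing rearrangement of $(U_j^{\,n/(2j)})_{j\ge1}$, then*
$$
n^{-17}\,V_k\le\sigma_{n+1-k}\le n^{17}\,V_k\qquad\text{for all }1\le k\le n .
$$

The proof is in Appendix C. Since $V_k$ is roughly $e^{-n/(2k)}$, the polynomial factors are negligible on the logarithmic scale for $k\ll n/\log n$. In particular, the condition number is exponentially large, with a random rate. For $x>1$,
$$
\mathbb P\big(\sigma_1/\sigma_n\le x^n\big)\to\prod_{j\ge1}\big(1-x^{-2j}\big).
$$

### 3.3 The ε-Rank Is Not Proportional to n

At a fixed relative threshold, the rank depends on the other end of the spectrum.

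**Theorem 4.** *Let the Markov parameters be standardized i.i.d. with $\mathbb E|\xi|^3<\infty$. For every fixed $\epsilon\in(0,1)$,*
$$
\frac{\log\operatorname{rank}_\epsilon}{\log n}\to1-\epsilon^2\qquad\text{in probability.}
$$

We defer the proof to Appendix D. The experiments in [18] use $\epsilon=0.01$ and show nearly linear growth. This is consistent with Theorem 4, which gives the exponent $0.9999$.

## 4 Beyond Initialization: What Training Can Do to the Rank

Trained parameters are not independent, but Theorem 1 still applies to them. We draw three consequences.

**Consequence I: Bounded Parameters Force a Loss of Rank.** One might try to avoid the small singular values by choosing a memory profile with $|h_j|\le1$ more cleverly than at random. In an integrated sense, this is impossible.

**Corollary 1.** *If $|h_j|\le1$ for all $j$, then $\int_0^t\Delta_n(s)\,ds\ge\frac12\log(t/3)$ for all $2\le t\le n$.*

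By Theorem 2(a) and (2), random signs give $\frac12\log t+O(1)$ in probability for $1\ll t\ll n$. They are therefore optimal up to an additive constant. The proof of the corollary is in Appendix A.

**Consequence II: Low-Rank Systems Are Rare.** Let $\mathbb F=\mathbb R$ or $\mathbb C$, with real dimension $\nu=1$ or $2$. Let $\mathcal N_n$ be the standard Gaussian law on $\mathbb F^n$. Let $\mathcal P_K$ be the set of laws $P$ of the Markov parameters whose relative entropy satisfies $\mathrm{KL}(P\,\|\,\mathcal N_n)\le K\nu n$.

**Theorem 5.** *There are universal constants $C,c>0$ such that the following hold for $2\le t\le n$.*

*(a) For every $K\ge0$ and $P\in\mathcal P_K$,*
$$
\mathbb E_P\,\Delta_n(t)\le\sqrt{\frac{2K}t}+C\,\frac{K+\log t}{t}.
$$

*(b) The leading term is sharp. If $K>0$ is fixed and $t\to\infty$, then*
$$
\sup_{P\in\mathcal P_K}\mathbb E_P\,\Delta_n(t)=(1+o(1))\sqrt{2K/t}.
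$$

*(c) If $2C(\log t)/t\le\delta\le1$, then $\mathcal N_n\{\Delta_n(t)\ge\delta\}\le e^{-c\delta^2tn}$.*

Thus a distribution that may concentrate on an exponentially unlikely set can raise the missing fraction from order $1/t$ to order $1/\sqrt t$, and no further.

**Consequence III: Gradient Descent Loses Rank Slowly.** Consider a model with parameter vector $\theta\in\mathbb R^d$. Suppose that $N$ disjoint blocks of $\theta$ hold the Markov parameters of $N$ HOPE systems, scaled so that a standard normal block has law $\mathcal N_n$. The rest of the architecture is arbitrary.

**Corollary 2.** *Let $\theta_0\sim\mathcal N(0,\mathbf I_d)$ and $\theta_{s+1}=\theta_s-\eta_s\nabla\mathcal L_s(\theta_s)$ for $s<S$. Assume that the $\mathcal L_s$ are fixed $C^2$ functions with $\|\nabla^2\mathcal L_s\|\le L$, and that $0\le\eta_sL\le1/2$. Put*
$$
\tau=\sum_s\eta_s,\qquad A^2=\frac{\mathbb E\|\theta_S\|^2}d,\qquad K=\frac{d}{\nu nN}\,(2L\tau+\log A).
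$$
*Then, for $2\le t\le n$, the expected fraction of the $nN$ trained Hankel singular values that are at most $A\sqrt n\,e^{-t}$ is bounded by $\sqrt{2K/t}+C(K+\log t)/t$.*

Both results are proved in Appendix E. The losses may change from step to step, so any fixed order of minibatches is covered. The bound is informative when $t$ is large compared with $K$. Some dependence on training time is unavoidable, since a quadratic loss can pull the parameters to a low-rank system at an exponential rate.

## 5 Conclusion

The small Hankel singular values of a HOPE system are governed by the zeros of its transfer function. The fraction below $\sqrt n\,e^{-t}$ is asymptotically $1/(2t)$ for i.i.d. parameters, and at worst $\sqrt{2K/t}$ within relative entropy $K$ per parameter of the Gaussian. These laws support the design principle of [18] and mark its limits. We have not shown that $\mu$ has a density, and Corollary 2 does not cover adaptive optimizers.

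# Appendix

Appendix A proves the deterministic inequalities. Appendices B and C treat the small singular values of random systems, Appendix D treats the large ones, and Appendix E proves the entropy bounds. We write $\sigma_j(f)$ and $\Phi_f$ for the quantities attached to $\mathbf T(f)$. Constants may change from line to line.

We use standard facts about the Hardy space $H^2$ of the disk [12]. If $B$ is a Blaschke product with $k$ zeros, then $\mathcal K=H^2\ominus BH^2$ has dimension $k$. Let $P_{\mathcal K}$ be the projection onto $\mathcal K$, and let $P_n$ be the projection onto polynomials of degree less than $n$. Multiplication by $B$ is a lower triangular isometry with range $\mathcal K^\perp$. Therefore,
$$
\mathbf I-\mathbf T(B)\mathbf T(B)^*=P_nP_{\mathcal K}P_n. \tag{4}
$$

## A Proof of Theorem 1 and Corollary 1

We first record the effect of changing the radius.

**Lemma 1.** *For every power series $f$, $0<r\le1$, and $x>0$, we have $\Phi_f(xr^n)\le\Phi_{f_r}(x)$ and $\Phi_{f_r}(xr^n)\le\Phi_f(x)$.*

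*Proof.* The norm of the exterior power $\wedge^m\mathbf T$ is the product of the $m$ largest singular values of $\mathbf T$. Hence,
$$
n\Phi_f(x)=\max_{0\le k\le n}\big(\log\|\wedge^{n-k}\mathbf T(f)\|+k\log x\big).
$$
We have $\mathbf T(f_r)=\mathbf D\mathbf T(f)\mathbf D^{-1}$ with $\mathbf D=\operatorname{diag}(1,r,\dots,r^{n-1})$, and
$$
\|\wedge^{n-k}\mathbf D\|\,\|\wedge^{n-k}\mathbf D^{-1}\|=r^{-k(n-k)}\le r^{-kn}.
$$
So passing between $f$ and $f_r$ increases the $k$th term by at most $kn\log(1/r)$. Replacing $x$ by $xr^n$ decreases it by exactly that amount. ∎

*Proof of Theorem 1.* We begin with the upper bound at $r=1$. Let $w$ be the outer function with $|w|=\max(|f|,\lambda)$ on the circle. Then $f/w$ and $\lambda/w$ are analytic and bounded by one in the disk. By (3), $\sigma_j(f)\le\sigma_j(w)$ and $\lambda\le\sigma_j(w)$ for every $j$. Therefore,
$$
\Phi_f(\lambda)\le\frac1n\log|\det\mathbf T(w)|=\log|w(0)|=\int_{\mathbb T}\log\max(|f|,\lambda). \tag{5}
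$$
Applying (5) to $f_r$ and using Lemma 1 gives the upper bound for every $r$.

For the lower bound, write $f=Bg$, where $B$ is the Blaschke product of the $k$ zeros of $f$ in $\{|z|<r\}$. Then $|g|=|f|$ on the unit circle, and Jensen's formula gives
$$
\int_{\mathbb T}\log|f_r|=\log|g(0)|+k\log r .
$$
By (4), at most $k$ singular values of $\mathbf T(B)$ differ from one. Thus $\mathbf T(f)^*\mathbf T(f)-\mathbf T(g)^*\mathbf T(g)$ has rank at most $k$, and $\sigma_j(f)\ge\sigma_{j+k}(g)$ for $j\le n-k$. With $k'=\min(k,n)$, we obtain
$$
\begin{aligned}
n\Phi_f(\lambda r^n)&\ge\sum_{j>k'}\log\sigma_j(g)+k'\log(\lambda r^n)\\
&\ge n\log|g(0)|+kn\log r-\sum_{j=1}^n\log_+\frac{\sigma_j(g)}\lambda .
\end{aligned}
$$
By (5) applied to $g$, the last sum is at most $n\int_{\mathbb T}\log_+(|f|/\lambda)$. ∎

For later use, take the polynomial symbol $f$, with coefficient vector $a$, and $\lambda=\sqrt n$. Since $\log_+x\le x^2$, Theorem 1 gives
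$$
0\le\Lambda(0)\le\frac{\|a\|^2}n,\qquad \Lambda(t)\ge\int_{\mathbb T}\log\frac{|f_r|}{\sqrt n}-\frac{\|a\|^2}n\quad\text{for }r=e^{-t/n}. \tag{6}
$$

*Proof of Corollary 1.* Take $s=t-\log t$, $r=e^{-s/n}$, and $\lambda=\sqrt n/t$, so that $\lambda r^n=\sqrt n\,e^{-t}$. The polynomial symbol satisfies $\int_{\mathbb T}|f_r|^2\le(1-r^2)^{-1}\le1+n/(2s)$. By Theorem 1 and concavity of the logarithm,
$$
\Lambda(t)\le\frac12\log\Big(\frac1n+\frac1{2s}+\frac1{t^2}\Big)\le\frac12\log\frac3t .
$$
Now use (2) and $\Lambda(0)\ge0$. ∎

## B Proof of Theorem 2

The claims depend only on the law of $\mathbf H_n$ for each $n$. We may therefore use the single symbol $f(z)=\sum_{j\ge0}\xi_jz^j$ for all $n$. Almost surely, it is nonzero and analytic in the open disk. Put $v_r=(1-r^2)^{-1/2}$. The proof has three steps:

1. We show that $f(z)/v_{|z|}$ is rarely small, even when $\xi$ is discrete.
2. We compute the circular means of $\log|f|$.
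3. We insert these means into Theorem 1 and differentiate.

**Lemma 2.** *There are $C,c>0$, depending on the law of $\xi$, such that $\mathbb P(|f(z)|\le xv_{|z|})\le Cx^c$ for all $x>0$ and $e^{-1}\le|z|<1$.*

*Proof.* Let $r=|z|$, $b=\lceil1/\log(1/r)\rceil$, and $q=z^b$, so that $e^{-2}\le|q|\le e^{-1}$. Then
$$
\frac{f(z)}{v_r}=\sum_{m\ge0}q^mY_m,\qquad Y_m=\frac1{v_r}\sum_{j<b}\xi_{mb+j}z^j,
$$
and the $Y_m$ are i.i.d. Let $Y_m'$ be independent copies. We claim that there are $p,R>0$, independent of $z$, with
$$
\mathbb P\big(\tfrac12\le|Y_m-Y_m'|\le R\big)\ge p. \tag{7}
$$

Write $X=Y_m-Y_m'=\sum c_j\eta_j$, where the $\eta_j$ are i.i.d. and symmetric, $\mathbb E|\eta_j|^2=2$, and $\frac12\le\sum|c_j|^2\le1$. Choose $A$ with $\mathbb E|\eta_j|^2\mathbb 1_{\{|\eta_j|\le A\}}\ge1$, and let $X_1=\sum c_j\eta_j\mathbb 1_{\{|\eta_j|\le A\}}$. We have $\mathbb E|X_1|^2\ge\frac12$ and $\mathbb E|X_1|^4\le3A^4$. The Paley–Zygmund inequality gives $\mathbb P(|X_1|\ge\frac12)\ge1/(48A^4)$. By symmetry, $2X_1-X$ has the law of $X$, so $\mathbb P(|X|\ge\frac12)\ge1/(96A^4)$. Chebyshev's inequality now gives (7) for a large enough $R$.

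Use an independent fair coin to choose between $Y_m$ and $Y'_m$ for each $m$. This preserves the law of the series. Fix a positive integer $J$ with $2Re^{-J}\le1/3$. Call $m\in\{0,J,\dots,(M-1)J\}$ *good* if the event in (7) occurs, and let $G$ be the number of good indices.

Along the good indices, the numbers $|q^m(Y_m-Y_m')|$ decrease by a factor of at least three at each step, and all are at least $\frac12e^{-2MJ}$. Condition on everything except the coins at the good indices. The series then takes $2^G$ equally likely values, any two of which differ by at least $\frac14e^{-2MJ}$. Consequently,
$$
\mathbb P\big(|f(z)|\le\tfrac1{10}e^{-2MJ}v_r\big)\le\mathbb E\,2^{-G}\le(1-p/2)^M .
$$
Since $M$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *Let $Z$ be a standard complex Gaussian. For every $\eta\ge0$, as $r\uparrow1$,*
$$
\int_{\mathbb T}\log\max(|f_r|/v_r,\eta)\to\mathbb E\log\max(|Z|,\eta)\qquad\text{in probability.}
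$$
*For $\eta=0$, the limit is $-\gamma/2$.*

*Proof.* If $\phi\notin2\pi\mathbb Z$, then $v_r^{-2}\sum_jr^{2j}e^{ij\phi}\to0$. Apply this with $\phi=2\theta$, $2\theta'$, and $\theta\pm\theta'$. The weights $r^j/v_r$ tend to zero uniformly. By the Lindeberg central limit theorem, for almost every $(\theta,\theta')$ the pair $(f(re^{i\theta}),f(re^{i\theta'}))/v_r$ converges in law to two independent copies of $Z$.

For a bounded continuous $\psi$, dominated convergence of the first two moments gives $\int_{\mathbb T}\psi(f_r/v_r)\to\mathbb E\psi(Z)$ in $L^2$. Lemma 2 and $\mathbb E|f(z)|^2=v_{|z|}^2$ bound $\mathbb E\log^2(|f(z)|/v_{|z|})$ uniformly. Hence the logarithm can be truncated with a uniformly small $L^1$ error. Finally, $|Z|^2$ is exponential with mean one, so $\mathbb E\log|Z|=-\gamma/2$. ∎

*Proof of Theorem 2.* (a) Take $r=e^{-(t-\log t)/n}$ and $\lambda=\sqrt n/t$. Then $r\to1$, $v_r^2\sim n/(2t)$, and $\lambda/v_r\to0$. For each $\eta>0$ and large $n$, Lemma 1 and (5) give
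$$
\Lambda(t)\le\log\frac{v_r}{\sqrt n}+\int_{\mathbb T}\log\max(|f_r|/v_r,\eta).
$$
Using Lemma 3 and then letting $\eta\downarrow0$, we get $\Lambda(t)\le-\frac12\log(2t)-\gamma/2+o_{\mathbb P}(1)$.

For the reverse bound, put $\rho=e^{-1/n}$. Lemma 1 gives $\Phi_f(\sqrt n\,e^{-t})\ge\Phi_{f_\rho}(\sqrt n\,e^{-t-1})$. Apply Theorem 1 to $f_\rho$, with $\lambda=t\sqrt n$ and radius $e^{-(t+1+\log t)/n}$. Writing $r=e^{-(t+2+\log t)/n}$, we obtain
$$
\Lambda(t)\ge\int_{\mathbb T}\log\frac{|f_r|}{\sqrt n}-\int_{\mathbb T}\log_+\frac{|f_\rho|}{t\sqrt n}.
$$
The last integral has expectation at most $v_\rho^2/(t^2n)\to0$. Again $v_r^2\sim n/(2t)$, so Lemma 3 proves the limit for $\Lambda$.

Fix $u>1$. Since $\Delta_n$ is nonincreasing, (2) gives
$$
\frac{\Lambda(t)-\Lambda(ut)}{u-1}\le t\Delta_n(t)\le\frac{\Lambda(t/u)-\Lambda(t)}{1-1/u}.
$$
Both numerators converge in probability to $\frac12\log u$. Letting $u\downarrow1$ shows that $t\Delta_n(t)\to\frac12$.

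(b) The first column of $\mathbf T(f)$ shows that $\sigma_1\ge(1-o_{\mathbb P}(1))\sqrt n$. Also, $\mathbf T(f)$ is a submatrix of a circulant of order $2n$, so $\sigma_1\le\max_{\omega^{2n}=1}|\sum_{j<n}\xi_j\omega^j|$. Symmetrization and Hoeffding's inequality bound the expectation of this maximum by $C\sqrt{n\log n}$. Thus $n-\operatorname{rank}_\epsilon=n\Delta_n(t_*)$ with
$$
t_*=\log(1/\epsilon)-\log(\sigma_1/\sqrt n)=(1+o_{\mathbb P}(1))\log(1/\epsilon).
$$
Apply (a) and the monotonicity of $\Delta_n$.

(c) Fix a realization of $f$, and let $I(r)=\int_{\mathbb T}\log|f_r|$. For $r<r'<1$ and $\lambda>0$, Lemma 1 and (5) give
$$
\limsup_n\Phi_f(r^n)\le\int_{\mathbb T}\log\max(|f_{r'}|,\lambda).
$$
For $r'<r$, $\rho<1$, and $\lambda=\max_{\mathbb T}|f_\rho|$, Lemma 1 and Theorem 1 give, for large $n$,
$$
\Phi_f(r^n)\ge\Phi_{f_\rho}\big(\lambda(r'\rho)^n\big)\ge I(r'\rho^2).
$$
By continuity of $I$, these bounds imply $\Phi_f(r^n)\to I(r)$.

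Both sides are convex in $\log r$. Their right derivatives are $\#\{j:\sigma_j\le r^n\}$ and the number of zeros in $\{|z|\le r\}$, respectively. The derivatives therefore converge whenever $f$ has no zero of modulus $r$. This holds almost surely unless $r$ is one of the countably many atoms of the laws of the ordered moduli of the zeros. The limiting count is constant near such an $r$, and $\sigma_1^{1/n}\to1$ in probability by the bounds in (b). This proves (c).

(d) At continuity points, $\Delta_n(t)\to\mu([-e^{-t},e^{-t}])$ in probability. Suppose the claim failed along continuity points $t_i\to\infty$. Choosing $n_i$ to grow sufficiently fast would then contradict (a). Monotonicity extends the claim to all points. ∎

## C Proof of Theorem 3

Let $f$ be the Gaussian power series, with zeros ordered so that $|z_1|\le|z_2|\le\cdots$. By [13, Theorem 2], the set of these moduli has the law of $\{U_j^{1/(2j)}\}_{j\ge1}$. We may therefore take $V_k=|z_k|^n$.

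Set $\rho=e^{-1/n}$ and $F=f_\rho$. The matrices $\mathbf T(F)$ and $\mathbf T(f)$ are conjugate by a matrix of condition number at most $e$, so their singular values agree within a factor $e$. Let $\zeta_j=z_j/\rho$, for $j\le m$, be the zeros of $F$ in the unit disk.

With probability $1-O(1/n)$, the following three properties hold.

1. *We have $m\le n^2$, and $|F|\le n^2$ and $|F'|\le n^3$ on the closed disk.* This is Markov's inequality, since $\mathbb Em=\rho^2/(1-\rho^2)\le n/2$, $\sum\rho^j=O(n)$, and $\sum j\rho^j=O(n^2)$.
2. *We have $|F|\ge n^{-4}$ on the circle.* Take a net of spacing $n^{-7}$. At each net point, $\mathbb P(|F|\le2n^{-4})\le4n^{-8}$. Use a union bound and property 1.
3. *We have $|F'(\zeta_j)|\ge1/n$ for all $j\le m$.* Condition on $g=F-\xi_0$. Failure requires $-\xi_0$ to lie in the image under $g$ of $\{|z|<1:|g'(z)|<1/n\}$. This image has area at most $\pi/n^2$, and $\xi_0$ has density at most $1/\pi$.

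Assume these properties. Write $F=BO$, where $B$ is the Blaschke product of the $\zeta_j$. The function $O$ has no zeros in the closed disk, so $n^{-4}\le|O|\le n^2$ there. By (3),
$$
n^{-4}\sigma_j(B)\le\sigma_j(F)\le n^2\sigma_j(B). \tag{8}
$$

Let $X$ be the backward shift restricted to $\mathcal K$. Since $\|g\|^2-\|X^ng\|^2=\|P_ng\|^2$, we have $\mathbf I-(X^n)^*X^n=P_{\mathcal K}P_nP_{\mathcal K}$ on $\mathcal K$. This operator has the same nonzero eigenvalues as the one in (4). Hence $\mathbf T(B)$ and $X^n$ have the same singular values below one, with multiplicity.

The unit vectors $e_j(z)=\sqrt{1-|\zeta_j|^2}/(1-\bar\zeta_jz)$ form a basis of $\mathcal K$, and $Xe_j=\bar\zeta_je_j$. The distance from $e_j$ to the span of the others is $(1-|\zeta_j|^2)|B'(\zeta_j)|$; see [12]. Properties 1 and 2 give $1-|\zeta_j|\ge n^{-7}$. Properties 1 and 3 give $|B'(\zeta_j)|\ge n^{-3}$. So each distance is at least $n^{-10}$.

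The basis matrix thus has norm at most $\sqrt m$, and its inverse has norm at most $\sqrt m\,n^{10}$. Its condition number is at most $n^{12}$. It follows that, for every $k\le n$, the $k$th smallest singular value of $\mathbf T(B)$ is within a factor $n^{12}$ of $\min(|z_k|/\rho,1)^n$. For $k>m$, both numbers equal one. Finally, $\min(|z_k|/\rho,1)^n$ lies between $V_k$ and $eV_k$. Combining these comparisons with (8) proves the theorem. ∎

## D Proof of Theorem 4

Write $\mathbf T(a)$ for the Toeplitz matrix with first column $a\in\mathbb C^n$, and put
$$
\kappa=\kappa_n=\max_{\|a\|=1}\|\mathbf T(a)\|.
$$
We have
$$
\sqrt{n/3}\le\kappa_n\le\sqrt n,\qquad \kappa_{n'}\le\kappa_n+\sqrt{n'-n}\quad(n'\ge n). \tag{9}
$$
The lower bound follows by testing with constant vectors, and the upper bound from $\|\mathbf T(a)\|\le\|a\|_1$. The last inequality holds because each additional row has norm at most $\|a\|$.

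Let $\ell=\log n$, fix $b\in(0,1)$, and put $\beta=2b\sqrt\ell$. Define
$$
\mathbf X=\frac1\kappa\begin{pmatrix}0&\mathbf T(a)\\\mathbf T(a)^*&0\end{pmatrix},\qquad \Psi=\log\operatorname{tr}e^{\beta\mathbf X}.
$$
We show that $\Psi$ behaves like the free energy of the random energy model [9].

**Lemma 4.** *Under the assumptions of Theorem 4, $\Psi/\ell\to1+b^2$ in probability.*

*Proof.* **Step 1: Reduction to Gaussians.** For Hermitian $\mathbf A$ and $\mathbf E$, Duhamel's formula and Hölder's inequality for Schatten norms give
$$
\Big|\frac{d^k}{ds^k}\operatorname{tr}e^{\mathbf A+s\mathbf E}\Big|\le\|\mathbf E\|^k\operatorname{tr}e^{\mathbf A+s\mathbf E}.
$$
So the first and third derivatives of the log-trace are bounded by $\|\mathbf E\|$ and $6\|\mathbf E\|^3$. Changing one $a_j$ by $w$ changes $\beta\mathbf X$ by a matrix of norm $\beta|w|/\kappa$.

The Efron–Stein inequality now gives $\operatorname{Var}\Psi\le n\beta^2/\kappa^2=O(\ell)$. Following Lindeberg's method [5], replace the $a_j$ one at a time by centered Gaussians with the same covariance in $\mathbb R^2$. By Taylor's formula, this changes $\mathbb E\Psi$ by $O(n\beta^3/\kappa^3)=o(1)$. We may thus assume that $a$ is Gaussian. By the variance bound, each inequality may be proved either in expectation or in probability. Set $p=\mathbb E\xi^2$, so $|p|\le1$.

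**Step 2: The lower bound.** Let $u,v$ be top right and left singular vectors of a matrix attaining $\kappa$. Its rows and columns have norm at most one, so $|u_i|,|v_i|\le1/\kappa$. Write $\langle\mathbf T(a)u,v\rangle=\sum a_jc_j$. Then $|c_j|\le1$ and $\|c\|=\kappa$.

Let $\omega=e^{2\pi i/n}$. For $\alpha\in\mathbb Z_n$, define $u^\alpha=(\omega^{\alpha j}u_j)_j$, $v^\alpha=(\omega^{\alpha j}v_j)_j$, and $y_\alpha=(v^\alpha,u^\alpha)/\sqrt2$. Then
$$
g_\alpha:=\langle\mathbf Xy_\alpha,y_\alpha\rangle=\frac1\kappa\operatorname{Re}\sum_ja_jc_j\omega^{-\alpha j}.
$$
We have $\sum_\alpha u^\alpha(u^\alpha)^*=n\operatorname{diag}(|u_j|^2)\preceq3\mathbf I$, and likewise for $v$. Hence $\sum_\alpha y_\alpha y_\alpha^*\preceq3\mathbf I$. By convexity,
$$
\sum_\alpha e^{\beta g_\alpha}\le\sum_\alpha\langle e^{\beta\mathbf X}y_\alpha,y_\alpha\rangle\le3e^\Psi. \tag{10}
$$

The covariances are $\mathbb Eg_\alpha g_{\alpha'}=\frac12\operatorname{Re}\big(Q(\alpha-\alpha')+pR(\alpha+\alpha')\big)$, where
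$$
Q(\alpha)=\kappa^{-2}\sum_j|c_j|^2\omega^{-\alpha j},\qquad R(\alpha)=\kappa^{-2}\sum_jc_j^2\omega^{-\alpha j}.
$$
Here $Q(0)=1$, and Parseval's identity gives $\sum|Q|^2=\sum|R|^2\le n/\kappa^2\le3$. Thus each of $|Q|$ and $|R|$ exceeds $1/\ell$ at no more than $3\ell^2$ points. A greedy selection yields a set $S$ of $n^{1-o(1)}$ indices such that $\mathbb E(g_\alpha-g_{\alpha'})^2\ge1-3/\ell$ for distinct $\alpha,\alpha'\in S$.

For a centered Gaussian family, $\mathbb E\log\sum e^{\beta g_\alpha}$ is nondecreasing in the increments $\mathbb E(g_\alpha-g_{\alpha'})^2$. This is the interpolation inequality behind the Sudakov–Fernique theorem [4]. For a lower bound, we may therefore replace $(g_\alpha)_{\alpha\in S}$ by independent Gaussians of variance $(1-3/\ell)/2$.

The number of these that exceed $b\sqrt\ell$ is binomial with mean $n^{1-b^2+o(1)}$. So the logarithm of their exponential sum is at least $(1+b^2-o(1))\ell$ with probability tending to one. It is always at least $\beta$ times one of the variables, which has $L^2$ norm $O(\sqrt\ell)$. By (10), $\mathbb E\Psi\ge(1+b^2-o(1))\ell$.

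**Step 3: Localization in frequency.** Fix $0<\delta<1/4$, and put $N=4n$ and $L=\lceil\delta^{-3}\rceil$. Let $\mathbf Z$ be the cyclic shift on $\mathbb C^N$ and $\mathbf C=\sum_{j<n}a_j\mathbf Z^j$. A union bound over its eigenvalues gives $\|\mathbf C\|\le3\sqrt{n\ell}$ with probability tending to one.

Let $\mathbf W$ be diagonal with entries $\big(1-\operatorname{dist}(j,[0,n-1])/(\delta n)\big)_+$, using cyclic distance, and set $\mathbf Y=\mathbf W\mathbf C\mathbf W/\kappa$. Then $\mathbf T(a)/\kappa$ is a submatrix of $\mathbf Y$. For $\alpha\in\mathbb Z_N$, let $\Pi_\alpha$ project onto the Fourier modes $\alpha,\dots,\alpha+L-1$, and put $\mathbf Y_\alpha=\Pi_\alpha\mathbf Y\Pi_\alpha$. Comparing entries in the Fourier basis gives
$$
\overline{\mathbf Y}:=\frac1L\sum_\alpha\mathbf Y_\alpha=\sum_{s\in\mathbb Z_N}\varphi(s)\,\mathbf Z^s\mathbf Y\mathbf Z^{-s},\qquad \varphi(s)=\frac1{NL}\Big|\sum_{j<L}e^{2\pi ijs/N}\Big|^2.
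$$
The weights $\varphi(s)$ sum to one, and $\varphi(s)\le N/(4Ls^2)$ for $0<|s|\le N/2$. The shifts with $|s|>\delta^2n$ therefore have total weight $O(\delta)$. For the other shifts, $\|\mathbf Z^s\mathbf W\mathbf Z^{-s}-\mathbf W\|\le\delta$. Since $\mathbf C$ commutes with $\mathbf Z$, we get $\|\overline{\mathbf Y}-\mathbf Y\|\le C\delta\sqrt\ell$ with probability tending to one.

The matrix $\overline{\mathbf Y}$ is the compression of $\bigoplus_\alpha\mathbf Y_\alpha$ by the isometry $x\mapsto L^{-1/2}(\Pi_\alpha x)_\alpha$, where each block acts on its $L$-dimensional space. Compression does not increase singular values. Hence, with probability tending to one,
$$
e^\Psi\le2L\,n^{C\delta}\sum_\alpha e^{\beta\|\mathbf Y_\alpha\|}. \tag{11}
$$

**Step 4: The upper bound.** For unit vectors $u,v$ in the range of $\Pi_\alpha$, we have $\langle\mathbf Yu,v\rangle=\kappa^{-1}\sum_{j<n}a_jc_j$, where now $c_j=\langle\mathbf Z^j\mathbf Wu,\mathbf Wv\rangle$. On the support of $\mathbf W$, the matrix $\mathbf C$ is lower triangular Toeplitz of order at most $(1+2\delta)n$. By (9), $\|c\|\le(1+3\sqrt\delta)\kappa$.

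Remove the modulation by writing $c_j=e^{-2\pi i\alpha j/N}c_j'$. Then $|c'_j|\le1$ and $|c'_{j+1}-c'_j|\le1/(\delta n)+2\pi L/N$. Summation by parts gives
$$
\Big|\sum_{j<n}c_j^2\Big|\le\frac{C_\delta}{|1-e^{4\pi i\alpha/N}|}.
$$
This is at most $\delta\kappa^2$, except for $O_\delta(1)$ values of $\alpha$. For the nonexceptional values,
$$
\operatorname{Var}\operatorname{Re}\langle\mathbf Yu,v\rangle=\frac{\|c\|^2+\operatorname{Re}\big(p\sum c_j^2\big)}{2\kappa^2}\le\frac{1+C\sqrt\delta}2 .
$$

The norm $\|\mathbf Y_\alpha\|$ is at most $(1-2\delta)^{-1}$ times the maximum of $\operatorname{Re}\langle\mathbf Yu,v\rangle$ over a $\delta$-net of $O_\delta(1)$ pairs. So $\mathbb Ee^{\beta\|\mathbf Y_\alpha\|}\le C_\delta n^{b^2+C\sqrt\delta}$ for nonexceptional $\alpha$. The exceptional norms are bounded in probability and contribute $n^{o(1)}$ to the sum in (11). By Markov's inequality, $\Psi\le(1+b^2+C\sqrt\delta)\ell$ with probability tending to one. Let $\delta\downarrow0$. ∎

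*Proof of Theorem 4.* Put $x_j=\sigma_j/(\kappa\sqrt\ell)$ and $M(x)=\#\{j:x_j>x\}$. All error terms below are in probability. Lemma 4 says that
$$
\sum_jn^{2bx_j}=n^{1+b^2+o(1)}\qquad\text{for each }b\in(0,1). \tag{12}
$$
Taking $b=x$ gives $M(x)\le n^{1-x^2+o(1)}$. Taking $b$ close to one gives $x_1\le1+o(1)$.

Now let $0<b-\eta<b+\eta<1$. By (12) at $b-\eta$, the terms with $x_j\le b-\eta$ contribute to (12) at most
$$
n^{2\eta(b-\eta)}\sum_jn^{2(b-\eta)x_j}=n^{1+b^2-\eta^2+o(1)}.
$$
Using (12) at $b+\eta$, the same bound holds for the terms with $x_j>b+\eta$. Both contributions are negligible, so $M(b-\eta)\ge n^{1-b^2-2b\eta-o(1)}$.

Letting $\eta\downarrow0$ with $b=x+\eta$, we find $M(x)=n^{1-x^2+o(1)}$ for every $x\in(0,1)$. In particular, $x_1\to1$. Since $\operatorname{rank}_\epsilon=M(\epsilon x_1)$ and $M$ is monotone, the theorem follows. ∎

## E Proof of Theorem 5 and Corollary 2

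By Theorem 1, a loss of rank forces the symbol to be small on a circle. We show that this costs entropy, because a suitable set of samples on that circle determines the first coefficients once the others are known. Throughout, $f$ is the polynomial symbol, $a$ is its coefficient vector, and $\operatorname{Ent}$ denotes differential entropy.

*Proof of Theorem 5.* (a) For large $C$, the claim is trivial unless $K<t/8$ and $t\ge12$, so we assume both. The Donsker–Varadhan inequality applied to $\nu\|a\|^2/4$ gives
$$
\mathbb E\|a\|^2/n\le4K+2. \tag{13}
$$
Let $m$ be the least even integer with $m\ge n(\sqrt{2K/t}+1/t)$. Our assumptions ensure $m\le n$. Put $q=\nu m/2$ and $r=e^{-t/n}$. The Gaussian density is bounded by one, so the chain rule for relative entropy gives
$$
\operatorname{Ent}(a_0,\dots,a_{m-1}\mid a_m,\dots,a_{n-1})\ge-K\nu n .
$$

For an angle $\phi$ with $\sin(q\phi)\ne0$, consider the samples
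$$
X_\alpha=f\big(re^{i\phi}e^{2\pi i\alpha/q}\big)/\sqrt n,\qquad 0\le\alpha<q .
$$
With $a_m,\dots,a_{n-1}$ fixed, the map $(a_0,\dots,a_{m-1})\mapsto X$ is a real affine bijection in dimension $2q$. Its linear part is the discrete Fourier transform of order $q$, divided by $\sqrt n$, applied to the vector with entries
$$
e^{ij\phi}r^ja_j\quad(\mathbb F=\mathbb C),\qquad\quad e^{ij\phi}\big(r^ja_j+e^{iq\phi}r^{j+q}a_{j+q}\big)\quad(\mathbb F=\mathbb R),
$$
for $0\le j<q$. The absolute Jacobian is $(q/n)^qr^{q(m-1)}$, multiplied by $|\sin q\phi|^q$ in the real case. Entropy is subadditive and decreases under conditioning. Therefore,
$$
\frac1q\sum_\alpha\operatorname{Ent}(X_\alpha)\ge-\frac{2Kn}m-\frac{mt}n-\log\frac nq+\log|\sin q\phi|. \tag{14}
$$

The function $|x|^{-2+1/t}e^{-|x|^2}$ on $\mathbb C$ has integral $\pi\,\Gamma(1/(2t))\le2\pi t$. Gibbs' inequality with this function gives
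$$
\operatorname{Ent}(X_\alpha)\le(2-1/t)\,\mathbb E\log|X_\alpha|+\mathbb E|X_\alpha|^2+\log(2\pi t). \tag{15}
$$

Let $M=-\mathbb E\int_{\mathbb T}\log(|f_r|/\sqrt n)$. Combine (14) and (15) and average over $\phi$. The average of $\mathbb E\log|X_\alpha|$ is $-M$, that of $\log|\sin q\phi|$ is $-\log2$, and that of $\mathbb E|X_\alpha|^2$ is at most $4K+2$ by (13). Our choice of $m$ gives $2Kn/m\le\sqrt{2Kt}$, $mt/n\le\sqrt{2Kt}+3$, and $n/q\le2t$. Hence,
$$
(2-1/t)M\le2\sqrt{2Kt}+C(K+\log t).
$$
Since $\sqrt{2Kt}\le t$, this implies $M\le\sqrt{2Kt}+C(K+\log t)$. Finally, (2), (6), and (13) give
$$
t\,\mathbb E\Delta_n(t)\le\mathbb E\big[\Lambda(0)-\Lambda(t)\big]\le M+2(4K+2),
$$
which proves (a).

(b) By (a), only the lower bound is needed. Fix $\eta>0$ and put $s=(1+\eta)t$. Let $k$ be the largest integer with $sk(k+1)\le2Kn^2$. Then $\delta:=k/n\sim\sqrt{2K/s}$. Take independent Gaussian $a_j\in\mathbb F$, obtained by multiplying standard ones by $e^{-(k-j)_+s/n}$. Their relative entropy is at most $\nu sk(k+1)/(2n)\le K\nu n$.

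First take $r=e^{-s/n}$ and $\lambda=\sqrt n\,e^{-\delta s}$. Then $\mathbb E\int_{\mathbb T}|f_r|^2\le\lambda^2$, so the upper bound of Theorem 1 gives
$$
\mathbb E\Lambda\big((1+\delta)s\big)\le-\delta s+\tfrac12\log2 .
$$
Next take $|z|=e^{-t/n}$. The indices $k\le j<k+n/t$ show that $\mathbb E|f(z)|^2\ge(n/t)e^{-2\delta t-2}$. Every centered Gaussian vector $Y$ in the plane satisfies $\mathbb E\log|Y|\ge\frac12\log\mathbb E|Y|^2-C$, as one sees from its coordinate of larger variance. By (6),
$$
\mathbb E\Lambda(t)\ge-\delta t-C\log t .
$$
Subtracting these estimates and using (2), we get
$$
\big((1+\delta)s-t\big)\,\mathbb E\Delta_n(t)\ge\eta\delta t-C\log t .
$$
Here $\delta\to0$ and $\delta t\gg\log t$, so $\mathbb E\Delta_n(t)\ge(1-o(1))\delta$. Letting $\eta\downarrow0$ proves (b).

(c) Suppose the event $E=\{\Delta_n(t)\ge\delta\}$ has positive probability, and apply (a) to $\mathcal N_n$ conditioned on $E$. This law lies in $\mathcal P_K$ with $K\nu n=-\log\mathcal N_n(E)$. We obtain $\delta/2\le\sqrt{2K/t}+CK/t$, which forces $K\ge c\delta^2t$. ∎

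*Proof of Corollary 2.* Each update is the identity minus a $\frac12$-Lipschitz $C^1$ map. It is therefore a diffeomorphism, and its Jacobian is at least $(1-\eta_sL)^d\ge e^{-2\eta_sLd}$. Consequently,
$$
\operatorname{Ent}(\theta_S)\ge\tfrac d2\log(2\pi e)-2L\tau d .
$$
Since $\mathbb E\|\theta_S/A\|^2=d$, the relative entropy of $\theta_S/A$ with respect to $\mathcal N(0,\mathbf I_d)$ is at most $d(2L\tau+\log A)$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the blocks. Thus the $N$ rescaled systems have laws in $\mathcal P_{K_1},\dots,\mathcal P_{K_N}$, where the average of the $K_i$ is at most $K$. Apply Theorem 5(a) to each system and use the concavity of the square root. ∎
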